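# Simulated Annealing with Time dependent Energy Function: the Critical Cooling Constant via Induced Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Simulated Annealing with reversible proposals on a finite, connected, non-complete graph, cooled according to $\beta_t=c\log(1+t)$. The energy is bounded, has depth at most $m$, and changes at speed $O(t^{-\alpha})$, where $0<\alpha<1$. Let $c^*$ be the value of $c$ up to which, for every such energy, the algorithm almost surely enters every set that contains a ground state at all large times. Let $k$ be half the number of edges of a longest induced path, rounded down. We prove that
$$mc^*=\alpha+\frac{1-\alpha}{d}\qquad\text{with}\qquad k-1+\frac1k\le d\le k,$$
and that both ends are attained for every $k$. If the energy may react to the trajectory, then $d=k$ on every graph. In particular, $c^*$ equals Hajek's constant $1/m$ if and only if the graph has no induced path on five vertices.

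**Keywords:** Simulated Annealing, time dependent energy, entrance times, induced paths, Markov processes

**Short title:** Annealing and Induced Paths

## 1 Introduction

Simulated Annealing (SA) searches for the minimum of an energy $U$ on a finite set $X$. It proposes moves along the edges of a graph $G$, and accepts uphill moves with a probability that decreases as the inverse temperature $\beta_t$ grows. The basic question is how fast $\beta_t$ may grow.

For a fixed energy with a unique ground state, Hajek (1988) showed that the schedule $\beta_t=c\log(1+t)$ leads to convergence exactly when $c\le 1/m$. Here $m$ is the depth of the deepest trap. Holley and Stroock (1988) identified $m$ as the exponential decay rate of the spectral gap. In both results the graph enters the critical constant only through $m$.

Frigerio and Grillo (1993) allowed the energy to depend on time. For bounded energies of depth at most $m$ that change at speed $O(t^{-\alpha})$, $\alpha<1$, they proved that SA follows the Gibbs measures $\pi_t$ when $c<\alpha/m$. In the same range Löwe (1996) bounded the density of the process, and deduced that the entrance time into a set $W$ satisfies
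$$P(\tau_W>t)=O\big(\pi_t(W^c)^{1/2}\big)$$
(his Theorem 3.8). He expected the constant $\alpha/m$ to be optimal (his Remarks 3.7). Del Moral and Miclo (1999) gave convergence results for more general time dependent costs.

In this paper we determine how far the entrance theorem extends under these hypotheses. The answer depends on a feature of $G$ that plays no role in the earlier results. Suppose that $G$ is not complete and that its longest induced path has $2k$ or $2k+1$ edges. Put
$$\gamma(d)=\frac1m\Big(\alpha+\frac{1-\alpha}{d}\Big),\qquad k'=k-1+\frac1k. \tag{1}$$
Let $W$ contain a ground state at all large times. We prove the following.

* If $c<\gamma(k)$, the algorithm enters $W$ almost surely, and $\tau_W$ has a stretched exponential tail.
* If $c>\gamma(k')$, there is an energy with a *fixed* ground state which, with positive probability, is never visited.
* The threshold is exactly $\gamma(k')$ on the path with $2k$ edges, and exactly $\gamma(k)$ on a graph $G_k$ that we construct.
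* If the energy may react to the trajectory, the threshold is exactly $\gamma(k)$ on every graph.

In the three exact cases we also find the worst-case exponent of the tail for $c$ between $\alpha/m$ and the threshold. Thus, for entrance, $\alpha/m$ is the best constant valid on all graphs, but it can be improved on each individual graph. Even five states suffice to make Hajek's constant fail.

The mechanism is as follows. For $c>\alpha/m$ the landscape can be rebuilt in less time than the process needs to cross one barrier. Partial progress can then be erased, so the process must cross several barriers in quick succession. The number of barriers that can be placed in series is governed by the induced paths.

It is known that time dependence can slow down reversible chains. Examples are the Sisyphus wheel of Avin et al. (2008) and an example of Huang on a path, stated as Theorem 1.4 in Moumeni (2024). There the kernel changes at every step, and the issue is the dependence on the number of states. Transport by slowly moving potentials is the principle of the ratchets of Parrondo (1998), and our first example is a ratchet of this kind. The barrier height that separates fast from slow transitions, called $a$ below, is central in Freidlin (2000) and in Landim and Lee (2026). These papers describe the typical motion in slowly varying potentials, whereas we need the rare motion against the pump. We know of no earlier result linking the cooling constant to induced paths.

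Section 2 fixes the model. Section 3 contains the upper bounds on entrance times. Section 4 contains the examples and the main result, Theorem 4.6.

## 2 The Model

Let $X$ have $n$ elements, and let $q$ be an irreducible transition matrix on $X$, reversible with respect to a probability measure $\pi$. Write $x\sim y$ if $x\ne y$ and $q(x,y)>0$. This defines the graph $G$. Put $q_*=\min_{x\sim y}q(x,y)$ and $\pi_*=\min_x\pi(x)$.

A path is *induced* if its vertices are distinct and only consecutive ones are adjacent. Let $\ell$ be the largest number of edges of an induced path. We assume that $G$ is not complete, so that
$$k:=\lfloor \ell/2\rfloor\ge1 .$$

Let $U$ be a function on $X$ with minimum $0$. Its zeros are its *ground states*. Let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the maximum of $U$ on the path, endpoints included. The *depth* of $U$ is
$$m(U):=\max_{x,y}\big(H(x,y)-U(x)-U(y)\big)=\max_x\big(H(x,o)-U(x)\big),$$
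where $o$ is any ground state. The two expressions agree because $H(x,y)\le\max(H(x,o),H(y,o))$.

Fix $m>0$ and $0<\alpha<1$. An energy $(U_t)_{t\ge0}$ is *admissible* if it is locally Lipschitz in $t$ and, for some constants $C$ and $M$,
$$\min_xU_t(x)=0,\qquad U_t\le M,\qquad |\partial_tU_t|\le C(1+t)^{-\alpha}\ \text{ a.e.},\qquad m(U_t)\le m. \tag{2}$$
By Theorem 2.1 of Holley and Stroock (1988), the last condition bounds the spectral gap from below by a constant times $e^{-\beta_tm}$. Our examples are continuously differentiable in $t$, so the prescribed ones satisfy hypotheses (11)–(13) of Löwe (1996).

The SA process $Y_t$ jumps from $x$ to $y\sim x$ at rate
$$q(x,y)\exp\big(-\beta_t(U_t(y)-U_t(x))^+\big),\qquad \beta_t=c\log(1+t). \tag{3}$$
We write $L_t$ for its generator and $\mathcal F_t$ for its filtration. Unless stated otherwise, the energy is *prescribed*, that is, deterministic. We also consider *reactive* energies. For these $U_t$ is $\mathcal F_t$-measurable, and (2) holds surely with deterministic constants.

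A set $W$ is *typical* if it contains a ground state of $U_t$ for all $t$ beyond some deterministic time. For a prescribed energy this holds whenever the Gibbs measures $\pi_t\propto e^{-\beta_tU_t}\pi$ satisfy $\pi_t(W)\to1$, since a ground state has mass at least $\pi_*$. Let $\tau_W$ be the first entrance time into $W$.

We call $c$ *safe* if $P_x(\tau_W<\infty)=1$ for all admissible prescribed energies, all typical $W$ and all $x$. Put
$$c^*:=\sup\{c:\ \text{every constant in }(0,c)\text{ is safe}\}.$$
Define $c^*_{\rm re}$ in the same way with reactive energies. Finally, put
$$\theta:=(cm-\alpha)^+ ,$$
so that $c<\gamma(d)$ is equivalent to $d\theta<1-\alpha$. The letters $K$ and $\kappa$ denote positive constants that do not depend on time and may change from line to line.

## 3 Entrance into Typical Sets via Induced Paths

We begin with a frozen energy $U$ of depth at most $m$, observed for a time of order $e^{\beta a}$, where $0\le a\le m$. On this scale wells shallower than $a$ are invisible, so we fill them. Fix a ground state $o$ and put
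$$\tilde U(x):=\min_z\max\big(H(x,z),\,U(z)+a\big),\qquad F(x):=\max\big(H(x,o),\,a\big).$$
An *ascent* of a path is a maximal run of consecutive edges along which $\tilde U$ strictly increases.

**Lemma 3.1**

*(i) We have $U\le\tilde U\le F\le\tilde U+m-a$ and $\min\tilde U=\tilde U(o)=a$.*

*(ii) If $x\sim y$ and $\tilde U(y)>\tilde U(x)$, then $\tilde U(y)=U(y)$.*

*(iii) Every $x$ is joined to $o$ by an induced path on which each ascent gains at most $m-a$ and is followed by a further edge. In particular, if this path has $r$ edges, it has at most $\lfloor r/2\rfloor\le k$ ascents.*

**Proof:** Clearly $\tilde U\ge\max(U,a)$, and the choice $z=o$ gives $\tilde U\le F$. If $z$ attains the minimum defining $\tilde U(x)$, then
$$H(x,o)\le\max\big(H(x,z),\,U(z)+m\big)\le\tilde U(x)+m-a .$$
This proves (i). For $y\sim x$, the same $z$ gives $\tilde U(y)\le\max(U(y),\tilde U(x))$, and (ii) follows.

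Every nonempty sublevel set of $F$ is connected and contains $o$. Starting from $x$, walk towards $o$ inside $\{F\le F(x)\}$ until $F$ drops or $o$ is reached, and repeat. This gives a path from $x$ to $o$ along which $F$ does not increase. A shortest path with this property is induced, because a chord would give a shorter one. If an ascent on it leads from $y$ to $y'$, then
$$\tilde U(y')\le F(y')\le F(y)\le\tilde U(y)+m-a .$$
The last edge belongs to no ascent, since $\tilde U$ is minimal at $o$. □

**Lemma 3.2** *Consider the homogeneous chain with energy $U$ at inverse temperature $\beta$, and let $v=e^{-\beta a}$. For every path $x_0,\dots,x_r$,*
$$E_{x_0}e^{-v\tau_{x_r}}\ge\Big(\frac{\pi_*q_*}{3}\Big)^r\exp\Big(-\beta\sum_{i=1}^r\big(\tilde U(x_i)-\tilde U(x_{i-1})\big)^+\Big). \tag{4}$$
*Consequently, for all $x$ and all $0<v\le1$, with $\kappa$ depending only on $q$,*
$$E_xe^{-v\tau_o}\ge\kappa\min\big(1,e^{-\beta m}/v\big)^k. \tag{5}$$

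**Proof:** By the strong Markov property it suffices to prove (4) for one edge $x\sim y$. Send the chain to a cemetery $\partial$ at rate $v$. Its jumps are those of the walk on the network with conductances
$$w(z,z')=\pi(z)q(z,z')e^{-\beta\max(U(z),U(z'))},\qquad w(z,\partial)=\pi(z)e^{-\beta(U(z)+a)}.$$
Let $w(x)$ be the total conductance at $x$, and let $\mathcal C$ be the effective conductance between $x$ and $\partial$. An excursion from $x$ begins with a jump to $y$ with probability $w(x,y)/w(x)$. It reaches $\partial$ before returning to $x$ with probability $\mathcal C/w(x)$. Therefore
$$E_xe^{-v\tau_y}=P_x(\tau_y<\tau_\partial)\ge\frac{w(x,y)}{w(x,y)+\mathcal C}.$$

Let $A=\{x\}\cup\{z:H(x,z)<\tilde U(x)\}$. By the definition of $\tilde U$, every $z\in A$ has $U(z)+a\ge\tilde U(x)$. Every edge $zz'$ of $G$ leaving $A$ has $\max(U(z),U(z'))\ge\tilde U(x)$. Since $\mathcal C$ is at most the total conductance leaving $A$, we get $\mathcal C\le2e^{-\beta\tilde U(x)}$. On the other hand,
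$$w(x,y)\ge\pi_*q_*e^{-\beta\max(\tilde U(x),\tilde U(y))}.$$
This proves (4).

For (5), apply (4) to the path of Lemma 3.1 (iii), with $a=\beta^{-1}\log(1/v)$. If $a>m$, first replace $m$ by $a$. □

We next pass from frozen to varying rates. The argument combines the policy improvement of Howard (1960) with the stability of the forest formula under multiplicative perturbations; compare Solan and Vieille (2003).

**Lemma 3.3** *Let $\rho_0$ be jump rates on $X$, and let $v>0$. Suppose that during $[s,s+T]$ a process $Y$ has predictable jump rates lying between $\rho_0/2$ and $2\rho_0$. Then*
$$P\big(Y\text{ visits }o\text{ during }[s,s+T]\,\big|\,\mathcal F_s\big)\ge4^{-n}E^{\rho_0}_{Y_s}e^{-v\tau_o}-e^{-vT}.$$

**Proof:** For constant rates $\rho$ with $\rho_0/2\le\rho\le2\rho_0$, let $L_\rho$ be the generator and put $h_\rho(x)=E^\rho_xe^{-v\tau_o}$. This is the probability of reaching $o$ before $\partial$.

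By the forest formula (Freidlin and Wentzell (1984), Chapter 6, Lemma 3.3), $h_\rho(x)$ is the total weight of the spanning forests rooted at $\{o,\partial\}$ in which $x$ leads to $o$, divided by the total weight of all forests with these roots. Each weight is a product of $n-1$ rates. Hence $h_\rho\ge4^{-n}h_{\rho_0}$.

By compactness we may choose $\rho$ to minimize $\sum_xh_\rho(x)$. We claim that $L_{\rho'}h_\rho\ge vh_\rho$ off $o$, for every allowed $\rho'$. Suppose this fails at $x$. Replace the rates of $\rho$ out of $x$ by those of $\rho'$, and call the result $\rho''$. Then $(v-L_{\rho''})(h_\rho-h_{\rho''})\ge0$ off $o$, with strict inequality at $x$. By the maximum principle, $h_{\rho''}\le h_\rho$ and $h_{\rho''}\neq h_\rho$. This contradicts the choice of $\rho$.

Thus $e^{-v(t-s)}h_\rho(Y_t)$, stopped at $o$, is a submartingale on $[s,s+T]$. Optional stopping gives the assertion. □

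**Theorem 3.4** *Let $U_t$ be admissible, either prescribed or reactive, and let $W$ be typical. If $k\theta<1-\alpha$, then for every $x$,*
$$P_x(\tau_W>t)\le\exp\big(-t^{1-\alpha-k\theta-o(1)}\big)\qquad(t\to\infty).$$

**Proof:** For large $t$ put
$$T=t^\alpha/\log^2t,\qquad v=t^{-\alpha}\log^4t .$$
A *block* is an interval $[s,s+T]\subset[t/2,t]$. By (2), the exponents in (3) change by $o(1)$ during a block, so the rates stay within a factor $2$ of their initial values.

Choose a ground state $o_s\in W$ of $U_s$, and let $h_s(x)=E_xe^{-v\tau_{o_s}}$ for the chain frozen at time $s$. Lemma 3.3 gives
$$P\big(Y\text{ visits }W\text{ during }[s,s+T]\,\big|\,\mathcal F_s\big)\ge4^{-n}h_s(Y_s)-e^{-\log^2t}. \tag{6}$$
By (5), the right side is at least $t^{-k\theta-o(1)}$. Since there are at least $t^{1-\alpha}$ disjoint blocks, the theorem follows. □

On a path, a prescribed energy cannot attain this bound when $k\ge2$ and $\theta>0$. Either the wells leak often, which helps the process, or they keep it for a long time, which allows it to accumulate progress.

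**Theorem 3.5** *Let $G$ be the path $0,1,\dots,2k$. Let $U_t$ be admissible and prescribed, and let $W$ be typical. If $k'\theta<1-\alpha$, then for every $x$,*
$$P_x(\tau_W>t)\le\exp\big(-t^{1-\alpha-k'\theta-o(1)}\big)\qquad(t\to\infty).$$

**Proof:** By Theorem 3.4 we may assume $\theta>0$. Keep the notation of its proof, and put
$$\lambda=t^{-cm},\qquad \varepsilon=\lambda/v=t^{-\theta+o(1)} .$$
A *stretch* consists of $J=\lceil t^{\theta/k}\rceil$ consecutive blocks. Its length is $\Lambda=JT=t^{\alpha+\theta/k+o(1)}=o(t)$. It suffices to show that, from any initial state, $W$ is visited during a stretch with probability at least
$$t^{-(k-1)\theta-o(1)}. \tag{7}$$

From an interior site, the path to a ground state has at most $k-1$ ascents. Then (4) and (6) give (7) within one block. By symmetry we may therefore assume that the stretch starts at the site $2k$, and that $2k\notin W$.

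Let $p_j=\min_xh_s(x)$, where $s$ is the initial time of the $j$-th block. These numbers are deterministic. If $\sum_jp_j\ge\varepsilon^{k-1}/\log^3t$, then (7) follows from (6). So suppose that
$$\sum_jp_j<\varepsilon^{k-1}/\log^3t. \tag{8}$$

Consider the energy $U$ frozen at the start of block $j$, with the corresponding $\beta$ and with $a=\beta^{-1}\log(1/v)<m$. Note that $e^{-\beta(m-a)}$ is within a constant factor of $\varepsilon$. By (4) and (8), the path from some site to the chosen ground state has $k$ ascents. Hence that ground state is $0$, and the ascents of the path from $2k$ to $0$ are exactly the edges $2i\to2i-1$.

Write their gains as $m-a-e_i$, where $e_i\ge0$. Put
$$\bar e=\sum_{i=1}^ke_i,\qquad \mu_j=e^{-\beta(m-a-\bar e)}.$$
By (4), $p_j\ge\kappa\varepsilon^{k-1}\mu_j$. Thus
$$\sum_j\mu_j\le K/\log^3t, \tag{9}$$
and in particular $m-a-\bar e>0$.

For $1\le i<k$, Lemma 3.1 (i) and the monotonicity of $F$ give
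$$\tilde U(2i+1)=\tilde U(2i+2)+m-a-e_{i+1}\ge F(2i+2)-e_{i+1}\ge\tilde U(2i-1)-e_{i+1}.$$
So for $1\le i\le k$, the value of $\tilde U$ at each neighbour of $2i$ exceeds $\tilde U(2i)$ by at least $m-a-\bar e$. By Lemma 3.1 (ii), $U=\tilde U$ at the odd sites. The minimum defining $\tilde U(2i)$ is therefore attained at $z=2i$, which gives $\tilde U(2i)=U(2i)+a$. We draw three conclusions about the rates during block $j$.

* The total rate out of $2i$ is at most $2e^{-\beta(m-\bar e)}=2v\mu_j$. By (9), its integral over the stretch is at most $1$ for large $t$.
* The rate from $2i$ to $2i-1$ is at least $\kappa\lambda$, because the depth is at most $m$.
* The rate from $2i-1$ to $2i-2$ is at least $q_*/2$, because $U(2i-1)=\tilde U(2i-1)\ge\tilde U(2i-2)\ge U(2i-2)$.

Divide the stretch into $k$ equal parts. In each part, ask that the process first jumps left during the first half of the part, jumps left again within one time unit, and then waits until the part ends, unless it has reached $0$. Each part succeeds with probability at least $\kappa\Lambda\lambda$. Hence $0\in W$ is reached with probability at least
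$$(\kappa\Lambda\lambda)^k=t^{-(k-1)\theta+o(1)}.$$
This proves (7). □

## 4 Trapping the Algorithm via Moving Walls

Throughout the constructions, $\theta>0$. Fix $\delta>0$, a vertex $o$, and $M'=m+3m/\alpha$. Our energies have the form $U_t=\delta+u_t$, with $u_t(o)=-\delta$ and $0\le u_t\le M'$ elsewhere. We call $u_t(x)$ the *height* of $x$.

A *pattern* gives each $x\ne o$ one of the heights $0$ (*low*), $m$ (*wall*) or $M'$ (*closed*). We require that the vertices that are not closed, including $o$, form a connected set.

A *move* leads from one pattern to another by taking a single vertex from one of the three heights to the next higher or next lower one. It does so along an affine rescaling of the function $3r^2-2r^3$, $0\le r\le1$. A low vertex may be raised only if it has a low neighbour. An *idle* move changes nothing.

Time is divided into *periods* $[s_j,s_{j+1}]$, with $s_0=1$; before time $1$ the energy is constant. The number of moves in period $j$ is of order $s_j^\vartheta$, for a fixed $\vartheta\in[0,1-\alpha]$, and each of them lasts $s_j^\alpha$. Thus $s_{j+1}\le Ks_j$.

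Every such energy is admissible. The bound on its speed is clear. The vertices of height at most $m$ are always connected, so they satisfy $H(x,o)\le\delta+m$. Every other vertex either has the maximal height or is adjacent to one of them, and so satisfies $H(x,o)=U_t(x)$.

A *climb* is a passage of $u_t(Y_t)$ from a value at most $0$ to a value at least $m$. We assign it to the move in which it is completed. No height lies in $(0,m)$ when a move begins, so the numbers of climbs in successive moves add up.

**Lemma 4.1** *Let $s$ be large and let $I=[s,s+T]$ be a union of moves. Given $\mathcal F_s$, the probability of at least $r$ climbs in $I$ is at most $(KTs^{-cm})^r$. If $Y_s$ is not closed, the probability of reaching height $M'$ in $I$ is at most $KTs^{-3}$. This also holds if each move is chosen in the light of the trajectory up to its start.*

**Proof:** Let $(h,h')$ be $(0,m)$ or $(m,M')$. Let $\sigma\in I$ be a stopping time at which the process has height at most $h$, and let $\sigma'$ be the next time at which its height is at least $h'$. Since $c(M'-m)\ge3$, it suffices to prove
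$$P(\sigma'\le s+T\mid\mathcal F_\sigma)\le KTs^{-c(h'-h)}. \tag{10}$$
Put $\eta=q_*/2$ and
$$\lambda_t=e^{-\beta_t(h'-h)},\qquad \psi_t(x)=\min\big(\eta,\ e^{-\beta_t(h'-\max(u_t(x),h))}\big).$$
For large $s$ we have $\lambda_t<\eta$ and $\partial_t\psi_t\le\eta\psi_t$ almost everywhere. We claim that $(\partial_t+L_t)\psi_t(Y_t)\le\lambda_t$ for almost all $t\in[\sigma,\sigma')$.

If $u_t(x)\le h$, then $\psi_t(x)=\lambda_t$, which decreases in time. For every neighbour $y$, the rate from $x$ to $y$ times $\psi_t(y)$ is at most $q(x,y)\lambda_t$. So the claim holds at $x$.

Otherwise the process is at the unique moving vertex $z$, and $h<u_t(z)<h'$. This vertex has a neighbour of height at most $h$. If $z$ is being raised, this follows from the rules. If $z$ is being lowered, it had height $h'$ when the move began, so the process has entered it from such a neighbour.

If $\psi_t(z)=\eta$, the claim is clear. If not, jumps to heights at least $h'$ contribute at most $\eta\psi_t(z)$, and
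$$(\partial_t+L_t)\psi_t(z)\le\eta\psi_t(z)+\eta\psi_t(z)-q_*\big(\psi_t(z)-\lambda_t\big)\le\lambda_t .$$

Dynkin's formula now gives $\eta P(\sigma'\le s+T\mid\mathcal F_\sigma)\le(1+T)\lambda_s$, which implies (10). □

**Lemma 4.2** *Let $x_*\ne o$ and $p>0$. Suppose that for all large $j$, given $\mathcal F_{s_j}$ and $Y_{s_j}=x_*$, the following has probability at least $1-K(s_j^{-p}+s_j^{-2})$: the process is at $x_*$ again at one of the times $s_{j+1},\dots,s_{j+k}$, without having visited $o$ in between. Then*
$$P_{x_*}(\tau_o>t)\ge\kappa\exp\Big(-K\int_1^ts^{-p-\alpha-\vartheta}\,ds\Big).$$

**Proof:** Write $\varepsilon_j=K(s_j^{-p}+s_j^{-2})$, and choose $j_0$ so that for $j\ge j_0$ the hypothesis holds and $\varepsilon_j\le1/2$. Let $s_J$ be the first of the times $s_j$ that exceeds $t$.

Stop at the first return and use backward induction on $j\ge j_0$. This shows that, from $x_*$ at time $s_j$, the process avoids $o$ up to time $s_J$ with probability at least $\prod_{j\le i<J}(1-\varepsilon_i)$. With positive probability it stays at $x_*$ until time $s_{j_0}$. Finally, $\sum_is_i^{-2}<\infty$, and $s_{i+1}-s_i$ is of order $s_i^{\alpha+\vartheta}$. Comparing the sum with the integral gives the assertion. □

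Our first example is a conveyor belt, and it fits into every graph. Let $k\ge2$ and take an induced path $o=0,1,\dots,2k$. All other vertices are kept closed. In the *standard pattern* the odd sites are walls and the sites $2,4,\dots,2k$ are low.

To *flip* a site is to move it from low to wall or from wall to low. A *shift* flips the sites $2k-1,2k-2,\dots,2$ in this order, and then does so a second time. It restores the standard pattern. For $k=2$, with $\mathsf W$ for wall and $\mathsf L$ for low, the sites $1,\dots,4$ go through
$$\mathsf{WLWL}\to\mathsf{WLLL}\to\mathsf{WWLL}\to\mathsf{WWWL}\to\mathsf{WLWL}.$$
A *reset* consists of $k$ shifts. In the standard pattern, the *deficiency* of the process is $\Delta=k-\lfloor Y/2\rfloor$. It vanishes only at the site $2k$.

**Lemma 4.3** *Consider a sequence of moves that starts from the standard pattern with deficiency $\Delta$. Suppose that during these moves the process stays on the path and makes $r$ climbs.*

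*(i) If the moves are idle and $\Delta+r<k$, then $o$ is not visited and the final deficiency is at most $\Delta+r$.*

*(ii) If the moves form a reset and $\max(\Delta,1)+r<k$, then $o$ is not visited and the final deficiency is at most $r$.*

**Proof:** Say that a pattern has a *step* at $y$ if $y$ is low and $y-1$ is a wall. In the standard pattern there are $k-\Delta$ steps at or to the left of the process. The moves of a shift act on the steps as follows.

* The first move deletes the step at $2k$, and the last move creates a step at $2$.
* Every other lowered site has a low left neighbour and a wall as its right neighbour. Such a move leaves the steps unchanged.
* Every raised site $z$ has a wall as its left neighbour and a low right neighbour. Such a move is allowed, and it carries the step from $z$ to $z+1$.

Consider a step that is present before and after a move, and suppose the process starts the move at or to the right of it. Call the step *lost* if the process visits $0$ during the move or ends the move to the left of the step.

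If a lost step stays at $y$, the process has jumped from $y$ to $y-1$, completing a climb at $y-1$. If a lost step is carried from $z$ to $z+1$, the process has had height $0$, either at $z$ initially or at $z+1$. Afterwards it has reached height $m$, either at $z-1$ or at $z$ when the move ends. So it has completed a climb at one of these two sites.

Different steps correspond to different sites. Hence the number of steps lost in a move is at most the number of climbs, and $o$ is avoided unless all the steps considered are lost. This proves (i).

In a shift, the deletion leaves $k-\max(\Delta,1)$ steps at or to the left of the process. If there are $r_1$ climbs and $r_1$ is smaller than this number, then $o$ is avoided. The new step at $2$ then also lies to the left of the process, so the final deficiency is at most $(\Delta-1)^++r_1$. By induction, after $i$ shifts the deficiency is at most $(\Delta-i)^+$ plus the number of climbs so far. This proves (ii). □

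During a shift the conveyor has one barrier fewer than usual. Our second example avoids this loss. The difficulty is to do so without creating longer induced paths.

Let $k\ge2$. The graph $G_k$ has the following vertices, where $r$ ranges over $\mathbb Z/(2k+1)\mathbb Z$:

* the *wells* $o$ and $z_r$;
* the *gates* $g_i^r$, $1\le i\le k$;
* the *connectors* $b^r$.

For $i<k$, *layer* $i$ consists of the gates $g_i^r$. Layer $k$ consists of the gates $g_k^r$ and all the connectors. When $r$ is understood, write $y_p=z_{r-p}$ for $0\le p\le2k$. No two wells are adjacent, and the edges at wells are
$$g_1^r\sim o,\,y_1,\,y_2;\qquad g_i^r\sim y_{2i-2},\,y_{2i-1},\,y_{2i}\quad(2\le i\le k);\qquad b^r\sim y_{2k-1},\,y_{2k}.$$

At the start of *round* $r$ the wells $y_1,\dots,y_{2k}$ are low, the gates $g_1^r,\dots,g_k^r$ are walls, and all other vertices except $o$ are closed. The round has three stages, and changes between low and closed take two moves.

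1. Make $b^r$ low, then close $y_{2k}$, then close $b^r$.
2. For $i=k,k-1,\dots,1$, make $g_i^{r+1}$ a wall and then close $g_i^r$.
3. Make $y_0$ low.

This produces the initial pattern of round $r+1$. All the moves are allowed. Indeed, $y_{2k}$ is raised next to the low vertex $b^r$, and $b^r$ is raised next to the low vertex $y_{2k-1}$. Connectedness is preserved in stage 2, because $g_i^{r+1}$ is adjacent to $y_{2i-3},y_{2i-2},y_{2i-1}$ for $i\ge2$, and to $o,y_0,y_1$ for $i=1$.

To complete the definition of $G_k$, join two vertices that are not wells if they lie in the same layer, or if in every pattern above at least one of them is closed. We also let $G_1$ be the path with two edges.

**Lemma 4.4** *A longest induced path of $G_k$ has $2k$ or $2k+1$ edges.*

**Proof:** Let $k\ge2$. The path $o,g_1^r,y_2,g_2^r,y_4,\dots,g_k^r,y_{2k}$ is induced and has $2k$ edges.

Let $i>j$. By the order of stage 2, the only vertices of layer $j$ not adjacent to $g_i^r$ are $g_j^{r-1}$ and $g_j^r$. For $j<k$, the only one not adjacent to $b^r$ is $g_j^r$. So two distinct vertices of layer $i$ have at most one common non-neighbour in layer $j$. Therefore any pair from one layer is joined by an edge to any pair from another layer.

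Now take an induced path. Each layer is a clique, so the path contains at most two of its vertices, and if it contains two they are consecutive. Suppose that $D$ layers contribute two vertices and $S$ layers contribute one, so that $D+S\le k$.

By the previous paragraph, the $D$ pairs all lie in a single run of consecutive non-wells. Hence the non-wells form at most $S+1$ runs. Since no two wells are adjacent, the path contains at most $S+2$ wells. In total it has at most $2D+2S+2\le2k+2$ vertices. □

We can now show that the bounds of Section 3 are attained.

**Theorem 4.5** *Let $\theta>0$ and $\delta>0$, and consider one of the following cases:*

*(a) any graph $G$, prescribed energies, and $d=k'$;*

*(b) any graph $G$, reactive energies, and $d=k$;*

*(c) $G=G_k$, prescribed energies, and $d=k$.*

*For every $q$ with graph $G$ there are an admissible energy and vertices $o,x_*$, with $U_t(o)=0$ and $U_t\ge\delta$ elsewhere for all $t$, such that*
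$$P_{x_*}(\tau_o>t)\ge\exp\big(-Kt^{1-\alpha-d\theta}\big)\ \text{ for }t\ge1,\qquad\text{if }d\theta<1-\alpha,$$
$$P_{x_*}(\tau_o=\infty)>0,\qquad\text{if }d\theta>1-\alpha .$$
*In each case a single energy serves for all $c>\gamma(d)$.*

**Proof:** If $k=1$, keep the standard pattern on an induced path $0,1,2$ forever. The rate of leaving $x_*=2$ is at most $(1+t)^{-\alpha-\theta}$, which gives all the assertions.

Let $k\ge2$. We verify the hypothesis of Lemma 4.2 by examining the $k$ periods that follow the time $s=s_j$. Their total length is at most $Ks$. By Lemma 4.1, height $M'$ is avoided during them except with probability $Ks^{-2}$. We assume from now on that it is avoided.

*(a)* Use the conveyor, with $x_*=2k$ and
$$\vartheta=\frac1k\min\Big(\theta,\frac{1-\alpha}{k'}\Big).$$
Period $j$ consists of $\lceil s_j^\vartheta\rceil$ idle moves followed by a reset. Suppose that there are at most $k-1$ climbs in all, and at most $k-2$ in each reset. By Lemma 4.1, this fails with probability at most
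$$Ks^{k(\vartheta-\theta)}+Ks^{-(k-1)\theta}\le Ks^{-(k-1)\theta}.$$

By Lemma 4.3 and induction, $o$ is avoided, and the deficiency before and after each reset is at most the number of climbs so far. One of the $k$ periods contains no climb, and it ends at $x_*$. So Lemma 4.2 applies with $p=(k-1)\theta$.

If $k'\theta<1-\alpha$, then $p+\vartheta=k'\theta$. If $k'\theta>1-\alpha$, then $p+\vartheta>1-\alpha$, and $\vartheta$ does not depend on $c$. This proves (a).

*(b)* Use the conveyor again, now with $\vartheta=0$. Period $j$ is a reset if $Y_{s_j}\ne2k$. Otherwise it consists of the same number of idle moves.

A reset now starts only when $\Delta\ge1$, so the hypothesis of Lemma 4.3 (ii) becomes $\Delta+r<k$. The argument of (a) therefore needs only that there are at most $k-1$ climbs in all. This fails with probability at most $Ks^{-k\theta}$, and Lemma 4.2 applies with $p=k\theta$.

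*(c)* Let $\vartheta=0$. A period consists of one idle move followed by the rounds $0,1,\dots,2k$. Let $x_*=z_{-2k}$, which is the well $y_{2k}$ of round $0$.

Suppose that there are at most $k-1$ climbs, and that the process has height at most $0$ at some time in each idle move. During an idle move every wall has a low neighbour. So the two requirements fail with probability at most $Ks^{-k\theta}+ke^{-q_*s^\alpha}$.

We assign *levels* as follows. The vertex $o$ has level $0$, and layer $i$ has level $i$. During round $r$, the well $y_0$ has level $1$ and $y_p$ has level $\lceil p/2\rceil$ for $p\ge1$. For $i<k$, we promote $y_{2i}$ to level $i+1$ once $g_i^r$ has been closed. The levels at the end of a round then agree with those at the start of the next.

Edges between different layers cannot be used, because one of their ends has height $M'$. A well of level $i$ is adjacent, among the vertices of height less than $M'$, only to layers $i$ and $i+1$. The well $y_0$ is adjacent only to layer $1$. Hence the level of the process can decrease only by one at a time, through a jump from a gate to one of $o,y_1,\dots,y_{2k-2}$.

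Such a jump starts at height at least $m$ and ends at height at most $0$. Since $x_*$ is low, each decrease is preceded by a climb of its own. The process starts at level $k$ and makes at most $k-1$ climbs, so it avoids $o$.

One of the $k$ periods contains no climb. In this period the process is at a low well at some time in the idle move, and from then on its height stays below $m$. In particular it visits no gate. If it starts a round at $y_p$ with $p\le2k-2$, it stays at that well, whose index in the next round is $p+1$. If $p\ge2k-1$, it stays in $\{y_{2k-1},b^r,y_{2k}\}$ and ends the round at $y_{2k-1}$, whose next index is $2k$. So the period ends at $x_*$, and Lemma 4.2 applies with $p=k\theta$. □

Theorems 3.4, 3.5 and 4.5, together with Lemma 4.4, give our main result.

**Theorem 4.6** *Let $m>0$ and $0<\alpha<1$. Let $q$ be irreducible and reversible, with a non-complete graph $G$ whose longest induced path has $2k$ or $2k+1$ edges. With $\gamma$ and $k'$ as in (1), the following hold.*

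*(i) Every $c<\gamma(k)$ is safe, and no $c>\gamma(k')$ is safe. Hence*
$$\alpha+\frac{1-\alpha}{k}\ \le\ mc^*\ \le\ \alpha+\frac{1-\alpha}{k-1+1/k}.$$

*(ii) If $G=G_k$, then $c^*=\gamma(k)$. If $G$ is the path with $2k$ edges, then $c^*=\gamma(k')$.*

*(iii) For every such $G$, $c^*_{\rm re}=\gamma(k)$.*

*In the cases (ii) and (iii), write the critical constant as $\gamma(d)$, and let $\alpha/m<c<\gamma(d)$. Then*
$$P_x(\tau_W>t)\le\exp\big(-t^{1-\alpha-d(cm-\alpha)-o(1)}\big)$$
*for all admissible energies of the relevant kind and all typical sets $W$, and the exponent cannot be improved.*

**Remarks 4.7**

1. The intervals in (i) are disjoint for different $k$. So the critical constant determines $\ell$ to within one edge:
$$\lfloor\ell/2\rfloor=\Big\lceil\frac{1-\alpha}{mc^*-\alpha}\Big\rceil .$$
In particular, $c^*=1/m$ if and only if $G$ has no induced path on five vertices. On that path itself, $c^*=(2+\alpha)/(3m)$.

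2. Among the non-complete graphs with $2k+1$ vertices, the smallest critical constant is $\gamma(k')$, and only the path attains it. Indeed, every other such graph has $\ell\le2k-1$.

3. The cube $\{-1,1\}^N$ with single spin flips is the state space of the Hopfield model, which motivated Löwe (1996). It has induced paths with at least a constant times $2^N$ edges (Abbott and Katchalski (1988)). Hence $mc^*-\alpha$ is of order $2^{-N}$ for fixed $\alpha$. The worst case here is taken over all admissible energies, not only over Hopfield Hamiltonians.

4. Suppose that $U_t(o)=0$ and $U_t\ge\delta$ elsewhere for all $t$, with $c\delta>1$. The rate of leaving $o$ is then integrable, so $o$ is left only finitely often. The proofs of Theorems 3.4 and 3.5 apply from any initial time. In their ranges, therefore, $Y_t=o$ for all large $t$ almost surely. Since Theorem 4.5 allows every $\delta$, the exact thresholds above are also thresholds for convergence to such a ground state.

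5. We do not decide whether the critical constant itself is safe. For prescribed energies on a general graph, we do not locate $c^*$ within the interval in (i). Our results concern entrance times, and make no claim about Löwe's density bound for $c\ge\alpha/m$.
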